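# SmoothHess Sample Complexity via a Moment Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

SmoothHess, introduced by Torop et al., is the Hessian of a Gaussian-smoothed neural network, and it is estimated from gradients at randomly perturbed inputs. Their main theorem bounds the number of gradients needed for a given accuracy in operator norm. We give a short, self-contained proof. After random signs are inserted, the gradients can be deleted from the estimator at the cost of the Lipschitz constant, and what remains is a single Gaussian vector. The proof uses no covering argument and no tail bound other than Markov's inequality. It applies to all Lipschitz functions and gives explicit constants that do not depend on the dimension.

## 1 Introduction

Second derivatives describe how pairs of input features act together on a prediction. For a ReLU network they vanish almost everywhere, so the network must be smoothed first. Torop et al. [1] smooth it by Gaussian convolution and estimate the resulting Hessian by averaging rank-one matrices $y_ig_i^T$, where $y_i$ is Gaussian and $g_i$ is a network gradient. Their Theorem 1 gives the sample complexity of this average.

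The difficulty is that $g_i$ depends on $y_i$ in an essentially arbitrary way. The proof in [1] diagonalizes each symmetrized summand and shows that its two rescaled eigenvectors are sub-gaussian. It then applies a covariance estimation theorem to the positive and negative parts separately.

We remove the gradients instead. For fixed vectors $y_i,g_i$ with $|g_i|\le L$ and independent random signs $s_i$, we show that

$$
\mathbb E\Big\|\sum_i s_i\,y_ig_i^T\Big\|^{2k}\le L^{2k}\,\mathbb E\Big|\sum_i s_i\,y_i\Big|^{2k}.
$$

Since this holds for fixed vectors, the dependence between $y_i$ and $g_i$ plays no role. When the $y_i$ are independent centered Gaussians, the sum on the right is exactly Gaussian.

This note makes three **contributions**:

- We prove the inequality above in two displayed lines and deduce the full theorem of [1] from it.
- We obtain constants that depend only on the Lipschitz constant and the smallest eigenvalue of the covariance.
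- We bound every $L^{2k}$ norm of the error to within a factor of four of its worst case.

Sec. 2 compares the argument with earlier ones, and Sec. 3 fixes notation. Sec. 4 states the results, Sec. 5 gives examples, and Sec. 6 concludes. The complete proofs are in App. A and App. B.

## 2 Related Work

**Hessians from Gradients:** The estimator and its unbiasedness are due to Torop et al. [1], who build on the identities of Stein [2] and Lin et al. [3]. Guan and So [4] analyze an analogue for uniform smoothing of smooth functions, using the matrix Bernstein inequality. Like them, we verify unbiasedness by the standard method of placing one derivative on the function and one on the kernel.

**Operator-Norm Concentration:** We know of no other published proof written for the theorem of [1]. General methods offer two kinds of route to it.

The first reduces the problem to covariance estimation. The original proof does so through eigenvectors and then invokes [5, Theorem 5.39 and Remark 5.40], which rests on Bernstein's inequality and a net of the sphere. Polarization shortens the reduction but leaves the covariance theorem to be proved. Chen and Sanz-Alonso [6] combine polarization with generic chaining to obtain sharp bounds for general sub-gaussian cross-covariances.

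The second route is the shortest we know from existing methods. One shows that the error is sub-gaussian in each fixed direction, and then passes to the supremum over directions. The textbook passage [5] needs a volume bound for nets, an approximation lemma and a union bound. Zhivotovskiy [7] replaces these by the variational formula for relative entropy. Liu, Power and Chen [8] replace them by spherical averages of the moment generating function, estimated through Bessel functions.

**Moment Comparisons:** Our ingredients are classical. Symmetrization is [9, Lemma 6.3]. Expanding an even moment into nonnegative terms is the usual proof of Khintchine's inequality, and the idea of controlling Hilbert-space sums by scalar quantities is familiar from Pinelis [10]. Writing a Euclidean norm as a Gaussian average goes back to Marcinkiewicz and Zygmund [11]; see [12] for its use in tail bounds and [13] for its use in Khintchine inequalities. Our Lemma 1 is an even-moment version of Kahane's contraction principle [9, Theorem 4.4], with vectors in place of scalar multipliers. We have not seen it stated, although it may be known.

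Unlike the two routes above, our proof needs no concentration inequality for sums, scalar or matrix. It uses no Orlicz norms, and there is no parameter to optimize. None of the cited results is assumed.

## 3 Technical Preliminary

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Fix $x_0\in\mathbb R^d$ and a positive definite matrix $\Sigma$ with smallest eigenvalue $\sigma^2$, where $\sigma>0$. Let $q_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and let $z\sim\mathcal N(0,I_d)$.

**Function Class:** Throughout, $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz with $L>0$. Its gradient therefore exists almost everywhere (Rademacher's theorem) and has length at most $L$.

This class contains the functions of [1], which are piecewise linear over a finite partition. Along any line, such a function is continuous with finitely many affine pieces. Hence any $L$ that bounds the lengths of the gradients of its pieces is a Lipschitz constant.

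Continuity is part of the meaning of "piecewise linear" here. It holds for ReLU networks and is used in [1] through their Proposition 1. It cannot be dropped: a step function has a zero estimator but a nonzero smoothed Hessian.

**SmoothHess:** The function $h=f*q_\Sigma$ is smooth, and the target is the symmetric matrix $H=\nabla^2h(x_0)$. For independent $\delta_1,\dots,\delta_n\sim\mathcal N(0,\Sigma)$, put

$$
y_i=\Sigma^{-1}\delta_i\sim\mathcal N(0,\Sigma^{-1}),\qquad g_i=\nabla f(x_0+\delta_i).
$$

The estimator $\hat H_n$ of [1] is defined by

$$
\hat H_n^\circ=\frac1n\sum_{i=1}^n y_ig_i^T,\qquad \hat H_n=\frac12\big(\hat H_n^\circ+\hat H_n^{\circ T}\big). \tag{1}
$$

## 4 Sample Complexity

**Unbiasedness:** Each summand in Eq. (1) has the correct mean. This is Proposition 1 of [1], and we prove it directly in App. A.

**Proposition 1.** $\mathbb E[y_ig_i^T]=H$.

**Comparison with One Gaussian Vector:** Every even moment of the error is at most the corresponding moment of the length of a Gaussian vector.

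**Theorem 1.** *Let $f$ be $L$-Lipschitz, for instance piecewise linear over a finite partition of $\mathbb R^d$. For all integers $n,k\ge1$,*

$$
\mathbb E\|\hat H_n-H\|^{2k}\le \mathbb E\Big|\frac{2L}{\sqrt n}\,\Sigma^{-1/2}z\Big|^{2k}. \tag{2}
$$

*Consequently, with $C^\pm=2L/\sigma$ and $c^\pm=\sigma^2/(4L^2)$, for all $\varepsilon>0$ and $\gamma\in(0,1]$,*

$$
n\ge\frac4{\varepsilon^2}\max_\pm\Big(C^\pm\sqrt d+\sqrt{\tfrac1{c^\pm}\log\tfrac4\gamma}\Big)^2
\quad\Longrightarrow\quad
\mathbb P\big(\|\hat H_n-H\|>\varepsilon\big)\le\gamma. \tag{3}
$$

Eq. (3) is Theorem 1 of [1], where it is stated for piecewise linear $f$, for $\varepsilon\le1$, and with unspecified constants depending on $f$ and $\Sigma$. We keep the superscripts $\pm$ only to match that statement.

To obtain Eq. (2), we insert random signs and delete the gradients. Summing the exponential series and applying Markov's inequality then gives Eq. (3). App. B contains the details.

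## 5 Examples

**Linear Functions:** Let $f(x)=\langle a,x\rangle$ with $|a|=L$, and put $\bar y=\frac1n\sum_i y_i$. Then $H=0$ and $\hat H_n=\frac12(\bar ya^T+a\bar y^T)$, so

$$
|\hat H_na|^2=\tfrac14\big(L^4|\bar y|^2+3L^2\langle a,\bar y\rangle^2\big),
\qquad\text{whence}\qquad
\|\hat H_n-H\|\ge\tfrac L2|\bar y|.
$$

The vector $\bar y$ has the law of $\Sigma^{-1/2}z/\sqrt n$. Thus, whatever $d,n,k$ and $\Sigma$ are, the factor $2L$ in Eq. (2) cannot be replaced by anything smaller than $L/2$.

**SoftMax Outputs:** The class probabilities of a ReLU network are Lipschitz but generally not piecewise linear. They fall outside the hypothesis of the original theorem and are covered by ours.

## 6 Conclusion and Future Work

The sample complexity of SmoothHess follows from comparing its error with one Gaussian vector. Beyond unbiasedness, the comparison uses nothing about the network except a bound on its gradient.

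**Limitations:** A global Lipschitz constant can be much larger than the gradients met near $x_0$, so the bound may be pessimistic for a particular network. We have also not determined whether the factor $2$ in Eq. (2), which comes from symmetrization, can be lowered.

## A Proof of Proposition 1

We have $h(x)=\mathbb Ef(x+\delta_1)$. The difference quotients of $f$ are bounded by $L$, so dominated convergence gives

$$
\nabla h(x)=\mathbb E\,\nabla f(x+\delta_1)=\int\nabla f(u)\,q_\Sigma(u-x)\,du .
$$

We may differentiate again under the integral. Indeed, $\nabla f$ is bounded, and $\nabla_xq_\Sigma(u-x)=\Sigma^{-1}(u-x)\,q_\Sigma(u-x)$ has an integrable majorant as $x$ ranges over a bounded set. At $x=x_0$ this gives

$$
H=\int\Sigma^{-1}(u-x_0)\,\nabla f(u)^T\,q_\Sigma(u-x_0)\,du=\mathbb E[y_1g_1^T].\qquad\square
$$

## B Proof of Theorem 1

Let $s_1,\dots,s_n$ be independent uniform signs, independent of all other random variables. We first prove the inequality that deletes the gradients.

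**Lemma 1.** *For fixed vectors $y_i,g_i\in\mathbb R^d$ with $|g_i|\le L$, and every integer $k\ge1$,*

$$
\mathbb E\Big\|\sum_i s_iy_ig_i^T\Big\|^{2k}\le L^{2k}\,\mathbb E\Big|\sum_i s_iy_i\Big|^{2k}.
$$

*Proof.* For real numbers $a_1,\dots,a_n$, expanding the power gives

$$
\mathbb E\Big|\sum_i s_ia_ig_i\Big|^{2k}
=\sum_{i_1,\dots,i_{2k}}\mathbb E\Big[\prod_{l=1}^{2k}s_{i_l}a_{i_l}\Big]\prod_{l=1}^k\langle g_{i_{2l-1}},g_{i_{2l}}\rangle
\le L^{2k}\,\mathbb E\Big(\sum_i s_ia_i\Big)^{2k}. \tag{4}
$$

The inequality holds term by term. Each expectation in the middle is zero if some index occurs an odd number of times, and is a product of squares otherwise. Each product of inner products is at most $L^{2k}$.

Let $w\sim\mathcal N(0,I_d)$ and $m=\mathbb Ew_1^{2k}$, so that $\mathbb E_w\langle w,x\rangle^{2k}=m|x|^{2k}$ for every $x$. For any matrix $M$, choosing a unit vector $v$ with $|Mv|=\|M\|$ shows that $m\|M\|^{2k}=\mathbb E_w\langle M^Tw,v\rangle^{2k}\le\mathbb E_w|M^Tw|^{2k}$. Apply this to $M=\sum_i s_iy_ig_i^T$, and then apply Eq. (4) for fixed $w$ with $a_i=\langle w,y_i\rangle$:

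$$
m\,\mathbb E\|M\|^{2k}
\le\mathbb E\Big|\sum_i s_i\langle w,y_i\rangle g_i\Big|^{2k}
\le L^{2k}\,\mathbb E\Big\langle w,\sum_i s_iy_i\Big\rangle^{2k}
=m\,L^{2k}\,\mathbb E\Big|\sum_i s_iy_i\Big|^{2k}.
$$

Dividing by $m$ proves the lemma. $\square$

*Proof of Theorem 1.* Since $H$ is symmetric, $\|\hat H_n-H\|\le\|\hat H_n^\circ-H\|$. Put $X_i=y_ig_i^T$, and let $(X_i')$ be an independent copy of the sequence $(X_i)$. By Proposition 1, $\mathbb EX_i'=H$. Therefore

$$
\begin{aligned}
n^{2k}\,\mathbb E\|\hat H_n^\circ-H\|^{2k}
&\le\mathbb E\Big\|\sum_i(X_i-X_i')\Big\|^{2k} &&\text{(Jensen)}\\
&=\mathbb E\Big\|\sum_i s_i(X_i-X_i')\Big\|^{2k} &&\text{(swap $X_i,X_i'$ when $s_i=-1$)}\\
&\le2^{2k}\,\mathbb E\Big\|\sum_i s_iX_i\Big\|^{2k} &&\text{(triangle inequality in $L^{2k}$)}\\
&\le(2L)^{2k}\,\mathbb E\Big|\sum_i s_iy_i\Big|^{2k} &&\text{(Lemma 1, given $\delta_1,\dots,\delta_n$).}
\end{aligned}
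$$

The vectors $s_iy_i$ are independent with law $\mathcal N(0,\Sigma^{-1})$, so their sum has the law of $\sqrt n\,\Sigma^{-1/2}z$. This proves Eq. (2).

Now put $R=\frac{\sigma\sqrt n}{2L}\|\hat H_n-H\|$. Since $|\Sigma^{-1/2}z|\le|z|/\sigma$, Eq. (2) gives $\mathbb ER^{2k}\le\mathbb E|z|^{2k}$ for every $k$. Summing the exponential series yields $\mathbb Ee^{R^2/4}\le\mathbb Ee^{|z|^2/4}=2^{d/2}$. By Markov's inequality,

$$
\mathbb P\big(\|\hat H_n-H\|>\varepsilon\big)\le2^{d/2}\exp\Big(-\frac{n\sigma^2\varepsilon^2}{16L^2}\Big).
$$

The condition on $n$ in Eq. (3) says that

$$
\frac{n\sigma^2\varepsilon^2}{16L^2}\ge\Big(\sqrt d+\sqrt{\log(4/\gamma)}\Big)^2\ge d+\log(4/\gamma).
$$

The probability is then at most $2^{d/2}e^{-d}\gamma/4\le\gamma$. $\square$
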